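# Dimension-Free Smoothing of Quantized Neural Networks by Their Own Rounding Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when uniform rounding noise smooths a discontinuous network as well as its Gaussian surrogate does. For an arbitrary first-layer matrix, the Gaussian gradient–variance inequality holds with a constant independent of dimension and depth exactly when the row space stays away from vectors with at most two nonzero entries. This extends the three-summand theorem for Fisher information to all dimensions. For $n$ inputs and $m$ linearly independent preactivations, the worst-case Lipschitz constant is at least of order $\sqrt{n/(n-m+1)}$ times the Gaussian one. Every binary layer with orthogonal rows attains this order up to a logarithmic factor, which is sharp.

## 1. Introduction

Salishev, Makarov and Granichin (2026) study a quantized network $f$ through its Gaussian average, whose derivatives can enter sensitivity and Lyapunov estimates. They motivate the Gaussian by a central limit theorem for the uniform rounding residuals inside one preactivation. Such a limit does not control derivatives, or the joint action of many neurons. We therefore ask: *for which layers is the average over the uniform residuals themselves as stable as the Gaussian average?*

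Some condition is needed. Gaussian averaging gives dimension-free Euclidean bounds for every bounded function (Cohen et al., 2019; Salman et al., 2019). Averaging over a cube gives $\ell_1$ bounds (Yang et al., 2020; Levine and Feizi, 2021), which lose a factor $\sqrt n$ in the Euclidean norm. Any improvement valid for all downstream networks must come from the first layer.

The relevant quantity is the Fisher information matrix of a linear image of the cube. The matrix inequality of Zamir (1998) and the recent dimension-free Fisher information bound of Maitre (2026) are expressed through the Fisher information of the summands, which is infinite here. The closest result is one-dimensional. Bobkov, Chistyakov and Götze (2014, Proposition 4.1) proved that a sum of three independent variables with densities of bounded variation has finite Fisher information, whereas two uniform summands do not suffice.

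The contributions are as follows.

- We characterize the layers for which rounding noise gives a dimension-free gradient–variance inequality (Theorem 6). The upper bound extends to all noise densities of bounded variation (Corollary 8).
- We bound the Lipschitz constant from both sides for every layer (Theorem 9). Binary layers attain both bounds (Section 4).
- When no input coordinate dominates the row space, we show that the Gaussian formula for the gradient holds with a small dimension-free error (Theorem 10).

Bounding the Fisher information of a marginal by a vector field is an idea of Ball, Barthe and Naor (2003). Our choice of field leads to the expected inverse of a random matrix, a quantity that Eskenazis and Gavalakis (2024) use for Gaussian mixtures. The main new step is a dimension-free bound on this inverse (Lemma 5).

## 2. Model

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $c,C>0$ are universal constants. Let $W$ be an $m\times n$ matrix of rank $m\ge1$, with $n\ge2$. Put
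$$f(x)=F(Wx),\qquad u(x)=\mathbb E f(x+\delta),\qquad s=\Delta^2/12,$$
where $\delta$ is uniform on $[-\Delta/2,\Delta/2]^n$. The map $F$ contains the thresholds, the activations and all later layers. This is the additive-noise model of Salishev et al. It is exact for subtractively dithered rounding (Lipshitz et al., 1992).

**Definition 1.** Let $J(W)$ and $L(W)$ be the least constants such that
$$s|\nabla u(x)|^2\le J(W)\operatorname{Var}f(x+\delta),\qquad \sqrt s\,|\nabla u(x)|\le L(W)\sup|F|$$
for all $x$ and all smooth bounded $F$.

Clearly $L\le\sqrt J$. For Gaussian noise of variance $s$, the constants would be $1$ and $\sqrt{2/\pi}$.

Both constants depend only on the row space of $W$. We therefore replace $W$ by a matrix $A$ with orthonormal rows and columns $a_1,\dots,a_n$. By duality, $J/s$ is the largest eigenvalue of the Fisher information matrix of $A\delta$. By mollification, both inequalities extend to bounded measurable $F$, the second as a Lipschitz bound.

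**Definition 2.** For $r=1,2$, let
$$q_r=\min\Big\{\sum_{k\notin S}w_k^2:\ w\text{ is a unit vector in the row space},\ |S|\le r\Big\}.$$

Let $Q=I-A^\top A$ be the projection onto $\ker A$. Then $q_r$ is the least eigenvalue of any $r\times r$ principal submatrix $Q_{SS}$. With $p=\max_k|a_k|^2$, we have $q_1=1-p$ and $q_2\ge1-2p$.

In the proofs we take $x=0$ and $\Delta=2$. Thus $\delta=X$ is uniform on $[-1,1]^n$, $s=1/3$, and the variables $U_k=1-|X_k|$ are uniform on $[0,1]$. We write $\mathbb E_k$ for integration in $X_k$ alone.

For weights $d_k>0$ and $h\in\mathbb R^n$, define
$$K=A^\top\big(A\operatorname{diag}(d)A^\top\big)^{-1}A,\qquad y=Kh,\qquad Z(h)=\langle h,y\rangle .$$
Weighted least squares gives
$$Z(h)=\sum_kd_ky_k^2=\min\Big\{\sum_k\xi_k^2/d_k:\ A\xi=Ah\Big\},\tag{1}$$
with minimizer $\xi_k=d_ky_k$. If $Q_{kk}>0$, put
$$b_k=\min\Big\{\sum_{j\ne k}\xi_j^2/d_j:\ A\xi=0,\ \xi_k=1\Big\}=a_k^\top\Big(\sum_{j\ne k}d_ja_ja_j^\top\Big)^{-1}a_k.\tag{2}$$
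The Sherman–Morrison formula gives
$$K_{kj}=\frac{K^\circ_{kj}}{1+d_kb_k},\qquad K^\circ_{kk}=b_k,\tag{3}$$
where $K^\circ_{kj}$ does not depend on $d_k$.

Given $t,\eta\in(0,1]$, we use the weights
$$d_k=\psi(X_k)+\eta,\qquad \psi=\frac{\omega^2}{\omega^2+t^2},\qquad \omega(x)=1-x^2 .$$
Writing $\psi_k=\psi(X_k)$ and $\psi_k'=\psi'(X_k)$, we have
$$\psi_k\le 4U_k^2/t^2,\qquad 1/\psi_k\le1+t^2/U_k^2,\qquad (\psi_k')^2\le16\psi_k/t^2.\tag{4}$$

**Lemma 3.** Let each $h_k$ be a smooth function of $X_k$ alone. Then
$$\big(\mathbb E\langle h-\eta y,\nabla f\rangle\big)^2\le \operatorname{Var}f\cdot\mathbb E\Big[\frac{16}{t^2}Z(h)+\sum_kK_{kk}(h_k')^2\Big].$$

*Proof.* Put $v_k=\psi_ky_k$. Since $A(v+\eta y)=Ah$ and $\nabla f$ lies in the row space, $\langle h-\eta y,\nabla f\rangle=\langle v,\nabla f\rangle$.

On the faces $x_k=\pm1$, the function $v_k$ and its tangential derivatives vanish. Integrating by parts once and twice, respectively, gives
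$$\mathbb E\langle v,\nabla f\rangle=-\mathbb E[(f-\mathbb Ef)\operatorname{div}v],\qquad \mathbb E(\operatorname{div}v)^2=\mathbb E\operatorname{tr}\big((Dv)^2\big).$$

Let $\Psi=\operatorname{diag}(\psi_k)$ and $\Pi=\Psi^{1/2}K\Psi^{1/2}$. Then $0\preceq\Pi\preceq I$, because $\psi_k\le d_k$. From $\partial_ly_k=K_{kl}(h_l'-\psi_l'y_l)$ we obtain
$$\Psi^{-1/2}(Dv)\Psi^{1/2}=(I-\Pi)\operatorname{diag}(\psi_l'y_l)+\Pi\operatorname{diag}(h_l').$$
By the spectral theorem and convexity, column $l$ of this matrix has squared norm at most $(1-\Pi_{ll})(\psi_l'y_l)^2+\Pi_{ll}(h_l')^2$. The sum of these squared norms bounds $\operatorname{tr}((Dv)^2)$. The claim follows from (1), (4), $\Pi_{ll}\le K_{ll}$ and Cauchy–Schwarz. ∎

**Lemma 4.** Let $z=z^\circ/(1+d_kb)$, where $z^\circ$ and $b\ge0$ do not depend on $X_k$. Then
$$(\mathbb E_k|z|)^2\le86\;\mathbb E_k\Big[\frac{1+b}{1+d_kb}\Big]\;\mathbb E_k[d_kz^2].$$

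*Proof.* We may take $z^\circ=1$. Put $\varepsilon=t/(4\sqrt{1+b})$. On $\{U_k\le2\varepsilon\}$ we have $\psi_kb\le1$, so $z$ varies there by a factor of at most two. On $\{U_k>\varepsilon\}$ we have $1/d_k\le17(1+b)$. Hence
$$\mathbb E_kz^2\le5\,\mathbb E_k[z^2\mathbf 1_{U_k>\varepsilon}]\le85(1+b)\,\mathbb E_k[d_kz^2].$$
Since $z=z^2+bd_kz^2$, it follows that $\mathbb E_kz\le86(1+b)\mathbb E_k[d_kz^2]$. Multiply by $\mathbb E_kz$. ∎

**Lemma 5.** We have $\|\mathbb EK\|\le C$ in each of the following cases:

(a) $0<q\le q_2$, $t^2=q$, and $\eta\in(0,1]$ is arbitrary;

(b) $1/n\le q\le q_1$, $t^2=q/\Lambda$ and $\eta=(nt)^{-2}$, where $\Lambda=1+\log(1+nq)$.

*Proof.* In case (b), $\Lambda\le2nq$, so $\eta\le1$. Let $r=2$ in case (a) and $r=1$ in case (b). The numbers $t$ and $\eta$ stay fixed.

We enlarge the problem. A *configuration* is a matrix $A$ of any size with orthonormal rows, together with a set $R$ of column indices. Its weights are $d_k=\psi_k+\eta$ on $R$ and $d_k=1$ off $R$. It has *level* $i\ge0$ if
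$$Q_{SS}\succeq2^{-i}qI\quad\text{for all }S\subset R\text{ with }|S|\le r.$$
Let $\lambda_i$ be the supremum of $\max(1,\|\mathbb EK\|)$ over configurations of level $i$. Since $d_k\ge\eta$, we have $\lambda_i\le1/\eta$. We shall prove
$$\lambda_i\le C2^i\sqrt{\lambda_{i+1}}.\tag{5}$$
Iteration gives $\log\lambda_0\le\sum_{i<j}2^{-i}\log(C2^i)+2^{-j}\log(1/\eta)$. Letting $j\to\infty$ then proves the lemma.

Fix a configuration of level $i$, and put
$$\kappa=2^{-i}q,\qquad \beta=\sqrt{\lambda_{i+1}/\kappa},\qquad \alpha=3t\beta/\sqrt\kappa .$$

*Step 1: reduction to one coordinate.* Let $h$ be a unit top eigenvector of $\mathbb EK$, and let $M=86(1+\max_{k\in R}\mathbb EK_{kk})$, with an empty maximum read as zero. By (3), Lemma 4 and Cauchy–Schwarz,
$$(\mathbb E|y_k|)^2\le M\,\mathbb E[d_ky_k^2]\qquad(k\in R).$$
The same inequality is immediate for $k\notin R$. Therefore $\|\mathbb EK\|=\sum_k h_k\mathbb Ey_k\le\sqrt{M\|\mathbb EK\|}$, and so $\|\mathbb EK\|\le M$.

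For $k\in R$, put $B_k=\min(\sqrt{b_k},\eta^{-1/2})$. By (3) and (4), $K_{kk}\le1+\min(B_k^2,t^2/U_k^2)$. Hence $\mathbb E_kK_{kk}\le1+2tB_k$, and
$$\|\mathbb EK\|\le172\big(1+t\max_{k\in R}\mathbb EB_k\big).\tag{6}$$

*Step 2: a competitor in (2).* Let $k\in S\subset R$ with $|S|\le r$. Let $b_S$ be the minimum (2) under the extra constraint that $\xi$ vanishes on $S\setminus\{k\}$. Then $b_k\le b_S$, and $b_S$ does not depend on $X_j$ for $j\in S$.

Let $T$ be the orthogonal projection onto the span of the vectors $Qe_j$, $j\in S$. Then $Q-T$ projects onto $\{\xi\in\ker A:\xi_S=0\}$. Since $\operatorname{tr}T\le2$, the set
$$N=\{j\in R\setminus S:\ T_{jj}>\kappa/4\}$$
has at most $8/\kappa$ elements.

Delete the columns in $S$, which preserves the rank because $Q_{SS}\succ0$. Orthonormalize the rows, and replace $R$ by $R\setminus(S\cup N)$. On any set of at most two indices in this new set, $T$ has trace at most $\kappa/2$. The new configuration therefore has level $i+1$.

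The vector $\xi^\circ=Q_{\cdot S}Q_{SS}^{-1}e_k$ lies in $\ker A$, agrees with $e_k$ on $S$, and satisfies $|\xi^\circ|^2\le1/\kappa$. Let $\xi$ equal $\xi^\circ$ on $S$. Off $S$, let it be the minimizer in (1) for the new configuration and the vector $\xi^\circ|_{S^c}$. Denote that minimum by $Z'$.

Then $\xi$ is admissible for $b_S$, it does not depend on $X_j$ for $j\in N$, and $\mathbb EZ'\le\beta^2$. Put $\zeta_j=t|\xi_j|/U_j$. By (4) and the inequality $\sum_{j\in N}\xi_j^2\le Z'$,
$$b_S\le Z'+\sum_{j\in N}\zeta_j^2,\qquad t\sum_{j\in N}(\mathbb E\xi_j^2)^{1/2}\le t\sqrt{|N|}\,\beta\le\alpha.\tag{7}$$
For $j\in N$ and $\sigma>0$, integration in $U_j$ gives
$$\mathbb E_j\mathbf 1_{\zeta_j>\sigma}\le t|\xi_j|/\sigma,\qquad \mathbb E_j[\zeta_j^2\mathbf 1_{\zeta_j\le\sigma}]\le t|\xi_j|\sigma .$$
Markov's inequality now yields, for $\tau>0$,
$$\mathbb P(b_S>\tau^2)\le\frac{\beta^2+\alpha\sigma}{\tau^2}+\sum_{j\in N}\mathbb P(\zeta_j>\sigma,\ b_S>\tau^2).\tag{8}$$
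In particular, $\sigma=\tau$ gives
$$\mathbb P(b_S>\tau^2)\le\beta^2/\tau^2+2\alpha/\tau.\tag{9}$$

*Step 3: case (b).* Take $S=\{k\}$. Cap each term of (9) at one and integrate over $0<\tau<\eta^{-1/2}=nt$. Since $nt/(2\alpha)\le nq$, we obtain $\mathbb EB_k\le2\beta+2\alpha\Lambda$. Thus $t\,\mathbb EB_k\le8\cdot2^i\sqrt{\lambda_{i+1}}$, and (6) gives (5).

*Step 4: case (a).* The tail (9) is not integrable. We improve it by routing the competitor around the coordinate that makes it large.

Here $\alpha\ge\beta$. Let $\tau\ge\alpha$, and apply (8) with $S=\{k\}$ and $\sigma=\tau^{3/4}\alpha^{1/4}$. If $b_k>\tau^2$, then $b_{\{k,j\}}>\tau^2$. By (9), the latter event has probability at most $3\alpha/\tau$. Neither this event nor $\xi_j$ depends on $X_j$, so
$$\mathbb P(\zeta_j>\sigma,\ b_k>\tau^2)\le\frac t\sigma\,\mathbb E\big[|\xi_j|\mathbf 1_{b_{\{k,j\}}>\tau^2}\big]\le\frac t\sigma(\mathbb E\xi_j^2)^{1/2}\sqrt{3\alpha/\tau}.$$
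Together with (7) and (8), this gives $\mathbb P(b_k>\tau^2)\le4(\alpha/\tau)^{5/4}$. Hence $\mathbb E\sqrt{b_k}\le17\alpha$. Since $t\alpha=3\cdot2^i\sqrt{\lambda_{i+1}}$, (6) again gives (5). ∎

## 3. Main Results

We begin with the criterion for dimension-free smoothing.

**Theorem 6.** For every layer $W$,
$$c\log(2/q_2)\le J(W)\le C/q_2 .$$
In particular, $J$ is bounded on a family of layers, of any sizes, if and only if $q_2$ is bounded away from zero on that family.

*Proof.* Suppose $q_2>0$. Take $t^2=q_2$ and a constant unit vector $h$. By Lemma 5(a), $\mathbb EZ(h)\le C$ for every $\eta$. Since $\eta|y|^2\le Z(h)$,
$$\eta\,|\mathbb E\langle y,\nabla f\rangle|\le C\sqrt\eta\max_{[-1,1]^n}|\nabla f|.$$
Letting $\eta\to0$ in Lemma 3 proves the upper bound.

For the lower bound, let $w$ attain $q_2$. We may assume that $S=\{1,2\}$ and $w_1,w_2\ge0$. Put
$$V=w_1+w_2-\langle w,X\rangle=w_1(1-X_1)+w_2(1-X_2)-V',$$
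where $V'$ is symmetric, independent of $(X_1,X_2)$, and has variance $q_2/3$. For $0<z\le4$,
$$\mathbb P(V\le z)\ge z^2/32,\qquad \mathbb P(V\le-z)\le q_2/(3z^2).$$
So for $\sqrt{q_2}\le\varepsilon\le1/2$ and $\varepsilon>0$, the $\varepsilon/2$- and $\varepsilon$-quantiles of $V$ lie in $[-\sqrt\varepsilon,\sqrt{32\varepsilon}]$.

Let $G_\varepsilon$ decrease linearly from $1$ to $0$ between these quantiles and be constant on either side. Then $-\mathbb EG_\varepsilon'(V)\ge c\sqrt\varepsilon$ and $\mathbb P(G_\varepsilon(V)>0)\le\varepsilon$. For an integer $1\le N\le\frac12\log_2(1/q_2)$, the function $G=\sum_{i=1}^N2^{i/2}G_{2^{-i}}$ satisfies
$$|\mathbb EG'(V)|\ge cN,\qquad \mathbb EG(V)^2\le\sum_{i,j\le N}2^{-|i-j|/2}\le CN.$$
Mollifying $G$ gives $J\ge cN$. A function that is linear on the cube gives $J\ge1$, which completes the proof. ∎

**Remark 7.** The lower bound uses a single neuron with weights in the row space. Thus, if all such neurons satisfy the gradient–variance inequality with constant $J_1$, every network built on the layer satisfies it with constant $Ce^{CJ_1}$.

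The theorem also has a local form. Suppose $f$ has $(\varepsilon_1,\varepsilon_2)$-bounded local oscillation at $x$ in the sense of Salishev et al., meaning that $|f(x')-f(x)|<\varepsilon_2$ whenever $|x'-x|<\varepsilon_1$. If $\varepsilon_1>\Delta\sqrt n/2$, then $|\nabla u(x)|\le C\varepsilon_2/(\Delta\sqrt{q_2})$.

**Corollary 8.** Let $Y_1,\dots,Y_n$ be independent, with densities of total variation at most $V$. If $q_2>0$, the Fisher information matrix of $AY$ is at most $(CV^2/q_2)I$.

*Proof.* Rescale so that $V=1$. By Lemma 4.3 of Bobkov et al. (2014), a density of bounded variation is a mixture of uniform densities on intervals, and its total variation equals $\mathbb E[1/\ell]$, where $\ell$ is the half-length.

Condition on the $n$ intervals. On an interval with center $z$, use $\omega(x)=(\ell^2-(x-z)^2)/\ell$. This function vanishes at the endpoints and has $|\omega'|\le2$, so Lemma 3 holds on the resulting box with the same proof.

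Moreover, $\omega$ is at least the distance to the nearer endpoint. Unconditionally, this distance is below $\varepsilon$ with probability at most $\varepsilon\,\mathbb E[1/\ell]\le\varepsilon$. The new weights are therefore independent and stochastically larger than $d_k/4$. By (1) and Lemma 5(a), $\mathbb EZ(h)\le C$ for $|h|=1$ and $t^2=q_2$. For smooth compactly supported $F$, average Lemma 3 over the boxes using Cauchy–Schwarz, and let $\eta\to0$. ∎

The Lipschitz constant can remain small even when $J=\infty$.

**Theorem 9.** For every layer $W$,
$$c\sqrt{\frac n{n-m+1}}\le L(W)\le C\sqrt{\frac{\log(2+nq_1)}{q_1}} .$$

*Proof.* We use the identity
$$\mathbb E\,\partial_kf=\tfrac12\big(\mathbb E[f\mid X_k=1]-\mathbb E[f\mid X_k=-1]\big).\tag{10}$$

*Upper bound.* Let $|f|\le1$. By (10), $|\nabla u|\le\sqrt n$, which suffices if $nq_1<1$. Otherwise choose $t,\eta$ as in Lemma 5(b) with $q=q_1$, and fix a unit vector $h$.

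By (3), $y_k$ has constant sign as a function of $X_k$, and $|y_k|$ is nondecreasing in $|X_k|$. Let $\bar y_k$ be the value of $|y_k|$ at $X_k=\pm1$. Integration by parts gives $|\mathbb E_k[y_k\partial_kf]|\le2\bar y_k$.

On $\{U_k\le1/(2n)\}$ we have $\psi_k\le\eta$, and hence $|y_k|\ge\bar y_k/2$. Therefore
$$\eta|\mathbb E\langle y,\nabla f\rangle|\le8n\eta\sum_k\mathbb E\big[|y_k|\mathbf 1_{U_k\le1/(2n)}\big]\le8n\eta\sqrt{\mathbb E|y|^2}\le\frac8t\sqrt{\mathbb EZ(h)}.$$
Lemmas 3 and 5(b) now give $|\partial_hu|\le C/t$, as required.

*Lower bound.* Let $w$ be a unit vector in the row space. By Chebyshev's inequality, the average of $\operatorname{sign}\langle w,\cdot\rangle$ rises from $0$ to at least $3/4$ over a distance $2\sqrt s$. Thus $L\ge3/8$, and we may assume $m\ge n/2$.

Let $\rho$ be the density of $AX$. Let $\nu_k$ be the law of $AX$ when $X_k$ is replaced by a random sign. By (10), the distributional gradient of $\rho$ is a finite measure, say $-\nabla\rho=\theta\mu$ with $|\theta|=1$ and $\mu\ge0$. Again by (10), the unit vector $w=A^\top\theta$ satisfies $|w_k|\mu\le\nu_k$. Hence
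$$\int\|w\|_1\,d\mu\le n,\qquad \int\langle\theta,z\rangle\,d\mu(z)=\int\rho\operatorname{div}z\,dz=m.\tag{11}$$

Put $\varepsilon=8(n-m+1)/n$. Let $N(z)$ be the least number of indices with $1-|x_k|<\varepsilon$, over all $x\in[-1,1]^n$ with $Ax=z$. Using a minimizing $x$ and $\langle\theta,z\rangle=\langle w,x\rangle$, we get
$$\langle\theta,z\rangle\le\|w\|_1\le\sqrt{N(z)}+\varepsilon^{-1}\big(\|w\|_1-\langle\theta,z\rangle\big).\tag{12}$$
Since $\int N\,d\nu_k\le1+n\varepsilon$, the set where $N>N_0:=8(1+n\varepsilon)$ contributes at most $n/8$ to $\int\|w\|_1d\mu$. By (11) and (12),
$$m\le\sqrt{N_0}\,\mu(\mathbb R^m)+\frac{n-m}{\varepsilon}+\frac n8 .$$
It follows that $\mu(\mathbb R^m)\ge cn/\sqrt{n-m+1}$.

On the other hand, Definition 1 gives $\int|\langle\theta,h\rangle|\,d\mu\le\sqrt3\,L|h|$ for all $h\in\mathbb R^m$. Averaging over a standard Gaussian $h$ yields $\mu(\mathbb R^m)\le CL\sqrt n$. ∎

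For Gaussian noise one has the exact formula $\nabla u=\mathbb E[f(x+\delta)\delta]/s$. It remains nearly true for rounding noise when $p=\max_k|a_k|^2$ is small.

**Theorem 10.** If $p\le1/4$, then
$$\Big|\nabla u(x)-\frac1s\,\mathbb E[f(x+\delta)\delta]\Big|^2\le\frac{Cp}{s}\operatorname{Var}f(x+\delta).$$
Consequently $1\le J(W)\le1+Cp$.

*Proof.* Since $q_2\ge1/2$, Lemma 5(a) applies with $t^2=1/2$. As $K=(A^\top A)K(A^\top A)$, we obtain $\mathbb EK_{kk}\le Cp$.

Fix a unit vector $\theta\in\mathbb R^n$. Put $\chi_k=(3X_k^2-1)/2$ and $h_k=\theta_k\chi_k$. Integration by parts gives $\mathbb E[(1-\chi_k)\partial_kf]=3\,\mathbb E[X_kf]$, so
$$\langle\theta,\nabla u-3\,\mathbb E[fX]\rangle=\mathbb E\langle h,\nabla f\rangle .$$

By (3), $z_k:=y_k-K_{kk}h_k$ equals $z_k^\circ/(1+d_kb_k)$, where $z_k^\circ$ does not depend on $X_k$. Since $\mathbb E\chi_k=0$, subtracting $z_k^\circ/(1+b_k)$ gives
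$$\mathbb E_k[\chi_kz_k]=\frac{b_k}{1+b_k}\,\mathbb E_k[\chi_k(1-d_k)z_k].$$
Here $|\chi_k(1-d_k)|\le1$. By Lemma 4, the square of this expression is at most $86\,\mathbb E_k[K_{kk}]\,\mathbb E_k[d_kz_k^2]$.

Since $d_kK_{kk}\le1$, we also have $\mathbb E\sum_kd_kz_k^2\le2\,\mathbb EZ(h)+Cp$. The identity $Z(h)=\sum_kK_{kk}h_k^2+\sum_k\theta_k\chi_kz_k$ therefore yields
$$\mathbb EZ(h)\le Cp+C\sqrt{p\,(\mathbb EZ(h)+p)}.$$
Thus $\mathbb EZ(h)\le Cp$ for every $\eta$. Lemma 3 with $\eta\to0$ proves the first claim.

Let $\sigma=-\nabla\log\rho(AX)$ be the score of $AX$. By duality, $\sigma-3AX$ has covariance at most $CpI$. It is uncorrelated with $AX$, because $\mathbb E[\sigma(AX)^\top]=I$. This proves the second claim. ∎

## 4. Examples

### 4.1 Binary layers with orthogonal rows

Let $W\in\{-1,1\}^{m\times n}$ have orthogonal rows, and put $k=n-m\ge1$. Then $p=m/n$ and $q_1=k/n$. Theorem 9 gives
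$$c\sqrt{n/k}\le L(W)\le C\sqrt{(n/k)\log(2+k)}.\tag{13}$$
If $m<n/2$, Theorem 6 gives $J\le C/(1-2m/n)$. If $m\le n/4$, Theorem 10 gives $J\le1+Cm/n$.

Both ends of (13) occur. Below, $\asymp$ means equality up to universal factors.

**Theorem 11.** (a) Delete $k$ uniformly chosen rows from an $n\times n$ Hadamard matrix, where $24\log n\le k<n$. With probability at least $1-1/n$,
$$L^2\asymp J\asymp1/q_2\asymp n/k .$$

(b) If $n$ and $k$ are powers of two with $2\le k\le n/2$, then $k$ rows can be deleted from the Sylvester matrix $H_n$ so that
$$L^2\asymp(n/k)\log k .$$

*Proof.* (a) The diagonal entries of $Q$ equal $k/n$. For $i\ne j$, $nQ_{ij}$ is a sum of $k$ signs drawn without replacement from a balanced population. By Hoeffding (1963), it exceeds $k/2$ in modulus with probability at most $2e^{-k/8}$. A union bound gives $q_2\ge k/(2n)$ with probability at least $1-1/n$. Then $cn/k\le L^2\le J\le C/q_2\le Cn/k$.

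(b) Put $\ell=n/k$, and delete the rows $H_k\otimes(1,\dots,1)$ from $H_k\otimes H_\ell$. The row space consists of the vectors with zero sum on each of $k$ blocks of length $\ell$. The density of $AX$ is Lipschitz and is proportional to the product of the chord lengths
$$\rho_i=2-\max_{\text{block }i}X_j+\min_{\text{block }i}X_j.$$

Let $h$ have entries $\pm n^{-1/2}$, balanced on each block. The score in direction $h$ is
$$\frac{2}{\sqrt n}\sum_{i=1}^k\frac{\epsilon_i}{\rho_i},$$
where $\epsilon_i\in\{0,\pm1\}$ is determined by the positions of the two extremes in block $i$. The $\epsilon_i$ are independent, symmetric, independent of the $\rho_i$, and nonzero with probability at least $1/2$.

The variable $\rho_i/2$ is distributed as the second smallest of $\ell$ independent uniform variables on $[0,1]$. Hence $\zeta_i=(2\epsilon_i/(\ell\rho_i))^2$ satisfies $\mathbb P(\zeta_i\ge v)\ge c/v$ for $v\ge1$.

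The sum $\sum_i\min(\zeta_i,k)$ therefore has mean $M\ge ck\log k$ and variance at most $kM$. By the Paley–Zygmund inequality, it exceeds $M/2$ with probability at least $c$. Khintchine's inequality now gives
$$L\ge\frac{c\ell}{\sqrt n}\,\mathbb E\Big(\sum_i\zeta_i\Big)^{1/2}\ge c\sqrt{\ell\log k}.$$
The matching upper bound is (13). ∎

**Remark 12.** The ratio $m/n=1/2$ is a sharp threshold. For each fixed smaller ratio, $L$ is bounded over all orthogonal binary layers. At the ratio $1/2$, part (b) gives layers with $L\asymp\sqrt{\log n}$.

### 4.2 Independent binary weights

Let the entries of $W$ be independent random signs, with $m\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. Rudelson and Vershynin (2009) proved that the least singular value of an $N\times m$ random sign matrix, $N\ge m$, is at most $\kappa(\sqrt N-\sqrt{m-1})$ with probability at most $(C\kappa)^{N-m+1}+e^{-cN}$.

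Apply this with $N=n-2$ and a small universal $\kappa$, after deleting each pair $S$ of columns. With probability tending to one, $|W_{S^c}^\top v|^2\ge c\varepsilon^2n|v|^2$ for all $S$ and $v$. Since $|W_S^\top v|^2\le2m|v|^2$, we get $q_2\ge c\varepsilon^2$, and hence $J\le C/\varepsilon^2$.

By Theorem 9, no choice of weights keeps $L$ bounded when $m/n\to1$.

## 5. Conclusion

Uniform rounding noise satisfies the Gaussian gradient–variance inequality, up to a dimension-free constant, exactly when no unit combination of the first-layer rows is nearly carried by two inputs. Under this condition, the inequality holds for the dithered network itself at any depth, without a Gaussian approximation of the preactivations. For orthogonal binary layers, the worst-case loss in the Lipschitz constant is $\sqrt{n/(n-m+1)}$, up to the sharp logarithmic factor in (13).

The lower bounds concern the worst map $F$ of the preactivations, and a particular network may be more stable. The constants have not been optimized, and nothing is claimed about undithered rounding of a fixed input. Higher derivatives of $u$ remain to be studied.
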